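\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tZ}{\bm{\mathcal{Z}}}\newcommand{\tE}{\bm{\mathcal{E}}}
\newcommand{\tS}{\bm{\mathcal{S}}}\newcommand{\tT}{\bm{\mathcal{T}}}
\newcommand{\tH}{\bm{\mathcal{H}}}\newcommand{\tY}{\bm{\mathcal{Y}}}
\newcommand{\tG}{\bm{\Gamma}}
\newcommand{\mA}{\bm{A}}\newcommand{\mE}{\bm{E}}\newcommand{\mI}{\bm{I}}
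\newcommand{\mL}{\bm{L}}\newcommand{\mM}{\bm{M}}\newcommand{\mP}{\bm{P}}
\newcommand{\mR}{\bm{R}}\newcommand{\mV}{\bm{V}}\newcommand{\mX}{\bm{X}}
\newcommand{\mZ}{\bm{Z}}\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}

\title{A Short Proof of the Recovery Guarantee for Hankel Tensor Completion via Scaled Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang, Wu and Cui proved that ScalHT, a scaled gradient method for low-rank Hankel tensor completion, recovers a family of spectrally sparse signals at a linear rate. Their proof follows a distance between optimally aligned Tucker factors and imports the convergence theory of that distance. In this paper, we give a short proof that follows only the Frobenius error of the tensor. To first order, one step multiplies this error by $\cI-\eta\cK$, where $\eta$ is the step size and $\cK$ is the identity plus three orthogonal projections. A scalar identity shows that the projection step of the algorithm cannot increase the error. Apart from textbook linear algebra, the only result we cite is the matrix Bernstein inequality. The proof gives the full theorem and lowers the rank dependence of the sample size from $r^3$ to $r^2$. One further lemma shows that sample splitting is unnecessary.
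\end{abstract}

\begin{IEEEkeywords}
Hankel tensor completion, scaled gradient descent, spectral compressed sensing, linear convergence
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the recovery of $s$ signals of length $n$ that are built from the same $r$ complex exponentials. Such signals arise, for instance, as snapshots of a sensor array. They form the rows of a matrix $\mX_\star\in\C^{s\times n}$,
\[
\mX_\star(l,a)=\sum_{k=0}^{r-1}b_{k,l}\,e^{(\imath2\pi f_k-\tau_k)a},
\]
of which $m$ random entries are observed. For $n_1+n_2=n+1$, the Hankel lift $\cH:\C^{s\times n}\to\C^{n_1\times n_2\times s}$ is given by
\[
[\cH(\mX)](i_1,i_2,l)=\mX(l,i_1+i_2).
\]
For nondegenerate signals, $\tZ_\star=\cH(\mX_\star)$ has multilinear rank $(r,r,r)$, and recovery becomes a tensor completion problem.

Li, Zhang, Wu and Cui \cite{LZWC} solve this problem with ScalHT, which runs scaled gradient descent (ScaledGD) \cite{Tong21,Tong22} on the Tucker factors. Their main theorem \cite[Theorem~1]{LZWC} gives linear convergence from $O(sr^3\kappa^2\log(sn))$ samples, at a rate independent of the condition number $\kappa$. The proof measures progress by a weighted distance between factors, minimized over three invertible $r\times r$ matrices. It takes from \cite{Tong22} the existence of the minimizers, the comparison with the Frobenius error, perturbation bounds for the factors, the nonexpansiveness of the projection, and the contraction theorem under full observation. We show that this distance, and all the results about it, can be left out.

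\subsection{Contributions}
Our contributions are as follows; Table~\ref{tab} compares the two proofs.

\noindent 1) We write one step of ScalHT as a recursion for the tensor alone (Lemma~\ref{lem:form}). Contraction then comes from a self-adjoint operator whose spectrum evidently lies in $[1,4]$ (Lemma~\ref{lem:contract}). This also explains the step size limit $0.4=2/(1+4)$.

\noindent 2) We prove that the scaled projection never increases the Frobenius error, however large that error is (Lemma~\ref{lem:proj}). This is what allows one norm to be used throughout.

\noindent 3) We obtain the theorem of \cite{LZWC} with $r^2$ in place of $r^3$ (Theorem~\ref{thm}). A separate argument, which Theorem~\ref{thm} does not use, allows the samples to be reused (Corollary~\ref{cor}).

\begin{table}[h]
\centering
\caption{Comparison of the two proofs of the recovery guarantee.}\label{tab}
\begin{tabular}{l|l|l}
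\hline
 & Proof in \cite{LZWC} & This paper\\ \hline\hline
Error measure & aligned factor distance & Frobenius norm\\
Alignment, norm comparison, factor perturbation & cited from \cite{Tong22} & not needed\\
Contraction under full observation & cited from \cite{Tong22} & spectrum in $[1,4]$\\
Projection step & adapted from \cite{Tong22} & scalar identity\\
Sampling error in one step & $4\times4$ terms, bounded in operator norm & norms of two vectors\\
Rank dependence of the sample size & $r^3$ & $r^2$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
The closest work is \cite{LZWC}, and we know of no other proof of its theorem. We keep its inductive outline, its Hankel tensor basis, and its observation that only the first two modes need to be incoherent. The first half of our initialization proof repeats the arguments of \cite[Lemmas~7--9]{LZWC}, whose concentration bound has the matrix predecessor \cite[Lemma~2]{CWW19}.

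Tong et al.\ \cite{Tong22} noted that the tensors produced by ScaledGD do not depend on the choice of factors. For matrices, Zhang, Fattahi and Zhang \cite{ZFZ} analyze preconditioned descent through the error of the product, and Li and Huang \cite{LH} use a closed recursion for the product. Lemma~\ref{lem:form}.b is a Tucker version of that recursion. The operator $\cI-\cN$ in Lemma~\ref{lem:form}.c is the tangent space projection of Koch and Lubich \cite{KL}. That the normal part of the error is quadratically small is a standard tool in Riemannian optimization; see \cite{WCCL} for matrices and \cite{LZ} for tensors.

For Hankel matrices, guarantees without sample splitting appear in \cite{CWW18,CWW19}. Like \cite{CWW19}, our proof of Corollary~\ref{cor} transfers a concentration bound from the true subspaces to nearby ones. We do this with a finite form of the Hardy--Littlewood extension of Paley's gap theorem \cite{HL}; see also \cite{FW}. Everything we need from these works is proved below.

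\medskip
\noindent\textbf{Notations.} We write $[n]=\{0,\dots,n-1\}$. For a matrix $\mM$, the symbols $\|\mM\|$, $\|\mM\|_F$, $\|\mM\|_{2,\infty}$ and $\mM^\dagger$ stand for the spectral norm, the Frobenius norm, the largest row norm and the pseudoinverse. Tensors carry the Frobenius inner product, conjugate linear in its first argument. Norms and adjoints of operators refer to this inner product. The mode-$i$ matricization is $\cM_i$, and the mode-$i$ product is defined by $\cM_i(\tT\times_i\mA)=\mA\cM_i(\tT)$. Products in different modes commute, and $\|\tT\times_i\mA\|_F\le\|\mA\|\|\tT\|_F$. We abbreviate $\tT\times_1\mA_1\times_2\mA_2\times_3\mA_3$ to $(\mA_1,\mA_2,\mA_3)\cdot\tT$. The multilinear rank lists the ranks of the three matricizations.

\section{Model formulation and algorithm}
This section recalls the setting of \cite{LZWC}.

\subsection{Problem formulation}
Throughout, $\tZ_\star=\cH(\mX_\star)$ has multilinear rank $(r,r,r)$, and $sn\ge2$. The $a$-th antidiagonal of an $n_1\times n_2$ matrix has $w_a=\min\{a+1,n-a,n_1,n_2\}$ entries. Let $\cD$ multiply column $a$ of an $s\times n$ matrix by $\sqrt{w_a}$. Then $\cG=\cH\cD^{-1}$ is an isometry.

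The $m\le sn$ observed positions are drawn independently and uniformly from $[s]\times[n]$, with replacement. They are split into $K+1$ batches $\Omega_0,\dots,\Omega_K$ of $\hat m$ draws each, and $\hat p=\hat m/(sn)$. For a batch $\Lambda$, the operator $\cP_\Lambda$ multiplies each entry of a matrix by the number of times its position was drawn. Sums over a batch also count multiplicities. The sampling error of the batch is the operator
\[
\cW=\cG(\hat p^{-1}\cP_\Lambda-\cI)\cG^*.
\]
The loss of \cite{LZWC} consists of a data term and a penalty on the non-Hankel part of a tensor $\tZ$. Its gradient in $\tZ$ is
\begin{equation}\label{eq:grad}
\tG=\hat p^{-1}\cG\cP_\Lambda(\cG^*\tZ-\cD\mX_\star)+(\cI-\cG\cG^*)\tZ=\tE+\cW\tE,\qquad \tE:=\tZ-\tZ_\star .
\end{equation}
The second equality uses $\cD\mX_\star=\cG^*\tZ_\star$ and $\cG\cG^*\tZ_\star=\tZ_\star$.

\subsection{Algorithm: ScalHT}
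The algorithm stores $\tZ=(\mL,\mR,\mV)\cdot\tS$, where the three factors have $r$ columns and $\tS\in\C^{r\times r\times r}$. It is built from three operations.

\emph{1) Initialization.} Let $\mathrm{SVD}_r$ return $r$ leading left singular vectors, and let $\tY=\hat p^{-1}\cG\cP_{\Omega_0}\cD\mX_\star$. Set
\begin{equation}\label{eq:init}
\begin{gathered}
\mL'=\mathrm{SVD}_r(\cM_1(\tY)),\quad \mR'=\mathrm{SVD}_r(\cM_2(\tY)),\quad \mV'=\mathrm{SVD}_r(\cM_3(\tY\times_1\mL'^H)),\\
\tS'=(\mL'^H,\mR'^H,\mV'^H)\cdot\tY .
\end{gathered}
\end{equation}

\emph{2) Scaled gradient step.} Let $\breve\mL=\cM_1((\mI,\mR,\mV)\cdot\tS)^H$, so that $\cM_1(\tZ)=\mL\breve\mL^H$. Define $\breve\mR$ and $\breve\mV$ likewise in modes 2 and 3. Set
\begin{equation}\label{eq:step}
\begin{aligned}
\mL'&=\mL-\eta\cM_1(\tG)\breve\mL(\breve\mL^H\breve\mL)^{-1},&
\mR'&=\mR-\eta\cM_2(\tG)\breve\mR(\breve\mR^H\breve\mR)^{-1},\\
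\mV'&=\mV-\eta\cM_3(\tG)\breve\mV(\breve\mV^H\breve\mV)^{-1},&
\tS'&=\tS-\eta(\mL^\dagger,\mR^\dagger,\mV^\dagger)\cdot\tG .
\end{aligned}
\end{equation}

\emph{3) Scaled projection with radius $B$.} Let $\tZ'=(\mL',\mR',\mV')\cdot\tS'$ and $\beta=B/\sqrt n$. Multiply row $i_1$ of $\mL'$ by $u_{i_1}$ and row $i_2$ of $\mR'$ by $v_{i_2}$, where
\begin{equation}\label{eq:proj}
u_{i_1}=\min\Big\{1,\frac{\beta}{\|\tZ'(i_1,:,:)\|_F}\Big\},\qquad
v_{i_2}=\min\Big\{1,\frac{\beta}{\|\tZ'(:,i_2,:)\|_F}\Big\},
\end{equation}
and $\beta/0=\infty$. The denominators are the row norms of $\cM_1(\tZ')$ and $\cM_2(\tZ')$.

ScalHT obtains $\tZ^0$ from \eqref{eq:init} followed by \eqref{eq:proj}. It obtains $\tZ^{k+1}$ from $\tZ^k$ by \eqref{eq:step} with the fresh batch $\Omega_{k+1}$, again followed by \eqref{eq:proj}; see Remark~\ref{rem:reuse} for the numbering of the batches. The estimates are $\mX^k=\cD^{-1}\cG^*\tZ^k$.

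\section{Tensor form of the iteration}
The key step is to eliminate the factors from \eqref{eq:step}. Given $\tZ$, write $\mZ_i=\cM_i(\tZ)$ and $\mP_i=\mZ_i\mZ_i^\dagger$ for $i=1,2,3$. Define operators on tensors by
\[
\cM_i(\cP_i\tT)=\mP_i\,\cM_i(\tT),\qquad
\cM_i(\Pi_i\tT)=\cM_i(\tT)\,\mZ_i^\dagger\mZ_i,\qquad
\Pi_0=\cP_1\cP_2\cP_3 .
\]
Thus $\cP_i$ projects onto the column space of $\mZ_i$, and $\Pi_i$ onto its row space. They act on opposite sides of $\cM_i(\tT)$, so they commute. Hence $\cP_i$, $\Pi_i$, $\cP_i\Pi_i$ and $\Pi_0$ are all orthogonal projections. For $\tZ=\tZ_\star$ we write $\mZ_{\star,i}$, $\mP_i^\star$ and $\cP_i^\star$.

\begin{lemma}[Algebra of one step]\label{lem:form}
Suppose $\tZ=(\mL,\mR,\mV)\cdot\tS$ has multilinear rank $(r,r,r)$, and let $\mA_i=\cM_i(\tG)\mZ_i^\dagger$ for $i=1,2,3$.
\begin{itemize}
\item[a)] We have $\tZ\times_i\mA_i=\Pi_i\tG$, and $\cP_j\Pi_i=\Pi_i\cP_j=\Pi_i$ for $j\ne i$.
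\item[b)] The step \eqref{eq:step} is well defined and produces the tensor
\begin{equation}\label{eq:rec}
\tZ'=(\mI-\eta\mA_1,\ \mI-\eta\mA_2,\ \mI-\eta\mA_3)\cdot(\tZ-\eta\Pi_0\tG).
\end{equation}
\item[c)] We have $\Pi_0+\Pi_1+\Pi_2+\Pi_3=\cK-\cN$, where
\[
\cK=\cI+\sum_{i=1}^3\cP_i\Pi_i,\qquad
\cN=\sum_{i=1}^3\Big(\prod_{1\le j<i}\cP_j\Big)(\cI-\cP_i)(\cI-\Pi_i).
\]
\end{itemize}
\end{lemma}
\begin{proof}
a) By definition, $\Pi_i\tT=\tZ\times_i(\cM_i(\tT)\mZ_i^\dagger)$ for every $\tT$. For $j\neq i$, the operator $\cP_j$ commutes with mode-$i$ products and fixes $\tZ$. So $\cP_j\Pi_i=\Pi_i$, and taking adjoints gives $\Pi_i\cP_j=\Pi_i$.

b) Since $\mZ_1=\mL\breve\mL^H$ has rank $r$, both factors have full column rank. Therefore $\mL\mL^\dagger=\mP_1$ and $\mZ_1^\dagger\mL=\breve\mL(\breve\mL^H\breve\mL)^{-1}$, which gives $\mL'=(\mI-\eta\mA_1)\mL$. The other two modes are identical. Finally, $(\mL,\mR,\mV)\cdot\tS'=\tZ-\eta\Pi_0\tG$.

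c) Expand the last factor in $\cN$. The terms without $\Pi_i$ telescope to $\cI-\Pi_0$. By a), the other terms sum to $-\sum_{i=1}^3(\cI-\cP_i)\Pi_i$.
\end{proof}

\section{Theoretical results}
\subsection{Definitions}
The first three definitions are those of \cite{LZWC}.

\begin{definition}[Hankel tensor basis]
For $\omega=(l,a)\in[s]\times[n]$, the tensor $\tH_\omega$ equals $w_a^{-1/2}$ at the positions $(i_1,i_2,l)$ with $i_1+i_2=a$, and is zero elsewhere.
\end{definition}
These tensors are orthonormal, and $[\cG^*\tT](\omega)=\langle\tH_\omega,\tT\rangle$. With $\sum_\omega$ running over all of $[s]\times[n]$, we thus have
\begin{equation}\label{eq:W}
\cW\tT=\hat p^{-1}\sum_{\omega\in\Lambda}\langle\tH_\omega,\tT\rangle\tH_\omega-\sum_\omega\langle\tH_\omega,\tT\rangle\tH_\omega .
\end{equation}

\begin{definition}[Condition number]
Let $\sigma_{\max}=\max_i\sigma_1(\mZ_{\star,i})$, $\sigma_{\min}=\min_i\sigma_r(\mZ_{\star,i})$ and $\kappa=\sigma_{\max}/\sigma_{\min}$.
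\end{definition}

\begin{definition}[Incoherence]
Let the columns of $\mL_\star$ and $\mR_\star$ be orthonormal bases of the column spaces of $\mZ_{\star,1}$ and $\mZ_{\star,2}$. With $c_{\mathrm s}=\max\{n/n_1,n/n_2\}$, the tensor $\tZ_\star$ is $\mu_0$-incoherent if
\[
\max\{\|\mL_\star\|_{2,\infty}^2,\|\mR_\star\|_{2,\infty}^2\}\le\nu:=\mu_0c_{\mathrm s}r/n .
\]
\end{definition}

\begin{definition}[Basin]
Let $\gamma=1/400$. The set $\BB$ consists of the tensors $\tZ$ of multilinear rank at most $(r,r,r)$ with
\[
\|\tZ-\tZ_\star\|_F\le\gamma\sigma_{\min},\qquad \|\mZ_1\|_{2,\infty}\le\beta,\qquad\|\mZ_2\|_{2,\infty}\le\beta .
\]
\end{definition}
By Weyl's inequality, every $\tZ\in\BB$ has multilinear rank exactly $(r,r,r)$, and $\|\mZ_i^\dagger\|\le2/\sigma_{\min}$. We put $q=2\beta/\sigma_{\min}$.

\subsection{Theoretical guarantees}
\begin{theorem}[Recovery guarantee]\label{thm}
There is an absolute constant $C$ with the following property. Let $\tZ_\star$ be $\mu_0$-incoherent, $0<\eta\le0.4$, $0<\varepsilon_0\le1$, and $B=C_B\sqrt{\mu_0c_{\mathrm s}r}\,\sigma_{\max}$ with $C_B\ge1$. If
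\begin{equation}\label{eq:m}
\hat m\ge C\,(\varepsilon_0^{-2}r+C_B^2)\,\mu_0c_{\mathrm s}\,sr\kappa^2\log(sn),
\end{equation}
then with probability at least $1-(sn)^{-2}$ the iterates of ScalHT satisfy
\begin{equation}\label{eq:main}
\|\mX^k-\mX_\star\|_F\le\|\tZ^k-\tZ_\star\|_F\le\varepsilon_0(1-0.5\eta)^k\sigma_{\min}
\end{equation}
for all $0\le k\le K$.
\end{theorem}

\begin{proof}
The first inequality holds because $\mX^k-\mX_\star=\cD^{-1}\cG^*(\tZ^k-\tZ_\star)$ and $\|\cD^{-1}\cG^*\|\le1$. For the second, we use the lemmas in Appendices~\ref{app:init} and~\ref{app:conv} to show by induction that
\begin{equation}\label{eq:ind}
\tZ^k\in\BB,\qquad\|\tZ^k-\tZ_\star\|_F\le\gamma\varepsilon_0(1-0.5\eta)^k\sigma_{\min}.
\end{equation}
For $k=0$ this follows from Lemmas~\ref{lem:init} and~\ref{lem:proj}, except with probability $2(sn)^{-9}$.

Suppose \eqref{eq:ind} holds for $k$. The tensor $\tZ^k$ is determined by $\Omega_0,\dots,\Omega_k$. Conditionally on these batches, Lemma~\ref{lem:conc} applies to $\tZ^k$ and $\Omega_{k+1}$, and its conclusion fails with probability at most $2(sn)^{-9}$. When it holds, Lemma~\ref{lem:contract} shows that the gradient step multiplies the error norm by at most $1-0.5\eta$. By Lemma~\ref{lem:proj}, the projection restores the row bounds without increasing the error. This gives \eqref{eq:ind} for $k+1$.

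Since $K+1\le m\le sn$, the total failure probability is at most $2(sn)^{-8}\le(sn)^{-2}$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~1 of \cite{LZWC} assumes that $\varepsilon_0$ is small and $C_B\ge(1+\varepsilon_0)^3$, and has $3\varepsilon_0$ in place of $\varepsilon_0$ in \eqref{eq:main}. Its sample size is $O(\varepsilon_0^{-2}\mu_0c_{\mathrm s}sr^3\kappa^2\log(sn))$. The proof there requires this many samples in each batch, and absorbs $C_B$ and the number of batches into the $O(\cdot)$. Theorem~\ref{thm} therefore contains that result.
\end{remark}

The independence between the iterate and the batch can be removed at no cost in \eqref{eq:m}.

\begin{corollary}[Recovery guarantee with reused samples]\label{cor}
Under the hypotheses of Theorem~\ref{thm}, let each gradient step use any one of the batches $\Omega_0,\dots,\Omega_K$, with repetitions allowed. Then with probability at least $1-(sn)^{-2}$, the bound \eqref{eq:main} holds for all $k\ge0$.
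\end{corollary}
\begin{proof}
See Appendix~\ref{app:reuse}.
\end{proof}

\begin{remark}[Use of the batches]\label{rem:reuse}
The text and the proof in \cite{LZWC} take each batch to be independent of the current iterate, as Theorem~\ref{thm} does. The printed pseudocode, however, uses $\Omega_0$ for both the initialization and the first step, and the experiments use all samples in every step. Corollary~\ref{cor} covers both versions. The second is the case $K=0$, in which \eqref{eq:m} is a condition on the total number of samples, whatever the number of iterations.
\end{remark}

\section{Conclusions}
The recovery guarantee for ScalHT follows from a recursion for the tensor, a scalar identity for the projection, and the matrix Bernstein inequality. No distance between factors is needed. The resulting sample size is quadratic in $r$ only because of the initialization. The experiments in \cite{LZWC} suggest a linear dependence, which we do not prove.

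\appendices
\section{Additional preliminaries}
The hypotheses of Theorem~\ref{thm} are in force in all appendices. Since $q^2=4C_B^2\kappa^2\nu$, we can choose $C$ so that \eqref{eq:m} implies
\begin{equation}\label{eq:p}
\hat p\ge40\gamma^{-2}\max\{81\varepsilon_0^{-2}r\kappa^2\nu,\ q^2\}\log(sn).
\end{equation}

\begin{lemma}[Consequences of incoherence]\label{lem:incoh}
Let $i\in\{1,2\}$, $\tZ\in\BB$ and $\tE=\tZ-\tZ_\star$.
\begin{itemize}
\item[a)] The rows and columns of $\mZ_{\star,i}$ have norm at most $\sqrt\nu\,\sigma_{\max}\le\beta$, and its entries have modulus at most $\nu\sigma_{\max}$. In particular, $\tZ_\star\in\BB$.
\item[b)] We have $\|\mP_i\|_{2,\infty}\le q$, and $\|\cP_i\tH_\omega\|_F\le q$ for every $\omega$.
\item[c)] We have $\tE=\cP_1\tE+\cP_2^\star(\cI-\cP_1)\tE$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The row bounds follow from $\mZ_{\star,1}=\mL_\star\mL_\star^H\mZ_{\star,1}$ and $\mZ_{\star,2}=\mR_\star\mR_\star^H\mZ_{\star,2}$. Each column of one of these matrices is part of a row of the other. The slice $\tZ_\star(:,:,l)$ is a submatrix of $\mZ_{\star,1}$ and has the form $\mL_\star\mM\mR_\star^T$. Hence $\|\mM\|\le\sigma_{\max}$, which bounds the entries.

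b) We have $\|\mP_i\|_{2,\infty}\le\|\mZ_i\|_{2,\infty}\|\mZ_i^\dagger\|\le q$. As $\mP_i$ is Hermitian, its columns obey the same bound. The matrix $\cM_i(\tH_\omega)$ has $w_a$ nonzero columns, each equal to $w_a^{-1/2}$ times a coordinate vector. This gives the second bound.

c) The tensor $(\cI-\cP_1)\tE=-(\cI-\cP_1)\tZ_\star$ is fixed by $\cP_2^\star$.
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. It states that if $\bm\Xi_j$ are finitely many independent centered random $d_1\times d_2$ matrices with $\|\bm\Xi_j\|\le R$, and both $\|\sum_j\mathbb E\,\bm\Xi_j\bm\Xi_j^H\|$ and $\|\sum_j\mathbb E\,\bm\Xi_j^H\bm\Xi_j\|$ are at most $v$, then for $\tau\ge0$,
\[
\mathbb P\Big\{\Big\|\sum_j\bm\Xi_j\Big\|\ge\tau\Big\}\le(d_1+d_2)\exp\Big(-\frac{\tau^2/2}{v+R\tau/3}\Big).
\]

\begin{lemma}[Sampling a sum]\label{lem:bern}
Let $\mM_\omega$, $\omega\in[s]\times[n]$, be fixed $d_1\times d_2$ matrices with $d_1,d_2\le(sn)^2$. Suppose that for some $\theta,b>0$,
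\[
\max_\omega\|\mM_\omega\|\le\theta b,\qquad
\Big\|\sum_\omega\mM_\omega\mM_\omega^H\Big\|\le\theta b^2,\qquad
\Big\|\sum_\omega\mM_\omega^H\mM_\omega\Big\|\le\theta b^2 .
\]
If $0<t\le1$ and $\hat p\ge40\,\theta t^{-2}\log(sn)$, then with probability at least $1-(sn)^{-9}$ a batch $\Lambda$ satisfies
\[
\Big\|\hat p^{-1}\sum_{\omega\in\Lambda}\mM_\omega-\sum_\omega\mM_\omega\Big\|\le tb .
\]
\end{lemma}
\begin{proof}
For the $j$-th draw $\omega_j$, let $\bm\Xi_j=\hat p^{-1}(\mM_{\omega_j}-\mathbb E\mM_{\omega_j})$. Centering decreases second moments in the semidefinite order, so we may take $R=2\theta b/\hat p$ and $v=\theta b^2/\hat p$. With $\tau=tb$, the failure probability is at most $2(sn)^2\exp(-0.3\,\hat pt^2/\theta)\le(sn)^{-9}$.
\end{proof}
In every application below, the condition on $\hat p$ follows from \eqref{eq:p}.

\section{Lemmas for initialization and projection}\label{app:init}
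\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-2(sn)^{-9}$, the tensor $\tZ'$ produced by \eqref{eq:init} satisfies $\|\tZ'-\tZ_\star\|_F\le\gamma\varepsilon_0\sigma_{\min}$.
\end{lemma}
\begin{proof}
For $\Lambda=\Omega_0$ we have $\tY-\tZ_\star=\cW\tZ_\star$. Fix $i\in\{1,2\}$ and let $\mM_\omega=\langle\tH_\omega,\tZ_\star\rangle\cM_i(\tH_\omega)$. This matrix keeps the entries of $\mZ_{\star,i}$ that are copies of $\mX_\star(\omega)$, and these lie in distinct rows and distinct columns. Hence $\|\mM_\omega\|=|\mX_\star(\omega)|$. For the same reason, $\sum_\omega\mM_\omega\mM_\omega^H$ and $\sum_\omega\mM_\omega^H\mM_\omega$ are diagonal, with the squared row and column norms of $\mZ_{\star,i}$ on the diagonal. By Lemma~\ref{lem:incoh}.a, we may apply Lemma~\ref{lem:bern} with $\theta=\nu$, $b=\sigma_{\max}$ and $t=\gamma\varepsilon_0/(9\sqrt r\kappa)$. In view of \eqref{eq:W}, with the stated probability,
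\[
\|\cM_i(\tY-\tZ_\star)\|\le\delta:=\gamma\varepsilon_0\sigma_{\min}/(9\sqrt r),\qquad i=1,2.
\]

Let $\cQ_1,\cQ_2,\cQ_3$ be the products with $\mL'\mL'^H$, $\mR'\mR'^H$, $\mV'\mV'^H$ in modes $1,2,3$, so that $\tZ'=\cQ_1\cQ_2\cQ_3\tY$. For $i=1,2$, the matrix $\cM_i(\cQ_i\tY)$ is a best rank-$r$ approximation of $\cM_i(\tY)$. Thus $\cM_i(\cQ_i\tY-\tZ_\star)$ has spectral norm at most $2\delta$ and rank at most $2r$, and
\[
\|\cQ_i\tY-\tZ_\star\|_F\le2\sqrt{2r}\,\delta,\qquad i=1,2 .
\]
Since $\mL'$ has orthonormal columns, the rows of $\cM_3(\tY\times_1\mL'^H)$ and of $\cM_3(\cQ_1\tY)$ have the same Gram matrix. So $\cM_3(\cQ_3\cQ_1\tY)$ is a best rank-$r$ approximation of $\cM_3(\cQ_1\tY)$. Using this in the Frobenius norm gives
\[
\|\cQ_3\cQ_1\tY-\tZ_\star\|_F\le2\|\cQ_1\tY-\tZ_\star\|_F\le4\sqrt{2r}\,\delta .
\]
Finally, $\tZ'-\tZ_\star=\cQ_2(\cQ_3\cQ_1\tY-\tZ_\star)+(\cI-\cQ_2)(\cQ_2\tY-\tZ_\star)$ has norm at most $6\sqrt{2r}\,\delta\le9\sqrt r\,\delta$.
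\end{proof}

\begin{lemma}[Projection]\label{lem:proj}
For any $\tZ'$, the tensor $\tZ$ produced by \eqref{eq:proj} satisfies $\|\mZ_i\|_{2,\infty}\le\beta$ for $i=1,2$, and $\|\tZ-\tZ_\star\|_F\le\|\tZ'-\tZ_\star\|_F$.
\end{lemma}
\begin{proof}
We have $\tZ(i_1,i_2,l)=u_{i_1}v_{i_2}\tZ'(i_1,i_2,l)$, so the row bounds are immediate. For $z,z_\star\in\C$ and $0<t\le1$, expanding the squares gives
\[
|z-z_\star|^2-|tz-z_\star|^2=(1-t)|z|^2-(t^{-1}-1)|z_\star|^2+(t^{-1}-1)|tz-z_\star|^2 .
\]
Drop the last term, which is nonnegative, and take $t=uv$. Since $2t\le u^2+v^2$ and $2t^{-1}\le u^{-2}+v^{-2}$, the two modes separate:
\[
2\big(|z-z_\star|^2-|uvz-z_\star|^2\big)\ge(u^{-2}-1)(u^2|z|^2-|z_\star|^2)+(v^{-2}-1)(v^2|z|^2-|z_\star|^2).
\]
Apply this to the entries of $\tZ'$ and $\tZ_\star$, with $u=u_{i_1}$ and $v=v_{i_2}$, and sum. The first term on the right sums to
\[
\sum_{i_1}(u_{i_1}^{-2}-1)\big(u_{i_1}^2\|\tZ'(i_1,:,:)\|_F^2-\|\tZ_\star(i_1,:,:)\|_F^2\big).
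\]
Each summand is nonnegative. Indeed, either $u_{i_1}=1$, or $u_{i_1}\|\tZ'(i_1,:,:)\|_F=\beta\ge\|\tZ_\star(i_1,:,:)\|_F$ by Lemma~\ref{lem:incoh}.a. The second term is treated in the same way.
\end{proof}

\section{Lemmas for local linear convergence}\label{app:conv}
\begin{lemma}[Concentration at a fixed tensor]\label{lem:conc}
Fix $\tZ\in\BB$ and let $\tE=\tZ-\tZ_\star$. With probability at least $1-2(sn)^{-9}$ over a batch $\Lambda$,
\begin{equation}\label{eq:conc}
\|\cP_i\cW\tE\|_F\le0.1\|\tE\|_F,\qquad i=1,2 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\tE\ne\bm0$. Regard $\mM_\omega=\langle\tH_\omega,\tE\rangle\cP_i\tH_\omega$ as a column vector. By Lemma~\ref{lem:incoh},
\[
|\langle\tH_\omega,\tE\rangle|\le(\|\cP_1\tH_\omega\|_F+\|\cP_2^\star\tH_\omega\|_F)\|\tE\|_F\le2q\|\tE\|_F,
\]
so $\|\mM_\omega\|\le2q^2\|\tE\|_F$. Both variance terms in Lemma~\ref{lem:bern} are at most $\sum_\omega\|\mM_\omega\|^2$, which is at most $q^2\|\tE\|_F^2$ by Bessel's inequality. Now use \eqref{eq:W} and Lemma~\ref{lem:bern} with $\theta=2q^2$, $b=\|\tE\|_F$ and $t=0.1$.
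\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
If $\tZ\in\BB$ and \eqref{eq:conc} holds, then the tensor $\tZ'$ produced by \eqref{eq:step} satisfies $\|\tZ'-\tZ_\star\|_F\le(1-0.5\eta)\|\tZ-\tZ_\star\|_F$.
\end{lemma}
\begin{proof}
Write $e=\|\tE\|_F\le\gamma\sigma_{\min}$. Expand \eqref{eq:rec} into its 16 terms. By Lemma~\ref{lem:form}.a, the terms of degree at most one in $\eta$ sum to $\tZ-\eta\sum_{i=0}^3\Pi_i\tG$. Let $\bm\Delta$ be the sum of the other 11 terms. Then \eqref{eq:grad} and Lemma~\ref{lem:form}.c give
\begin{equation}\label{eq:split}
\tZ'-\tZ_\star=(\cI-\eta\cK)\tE+\eta\,\cN\tE-\eta\sum_{i=0}^3\Pi_i\cW\tE+\bm\Delta .
\end{equation}

\emph{a) Bounding the main term.} The operator $\cK$ is the identity plus three orthogonal projections, so it is self-adjoint with spectrum in $[1,4]$. As $\eta\le0.4$,
\[
\|\cI-\eta\cK\|\le\max\{1-\eta,\,4\eta-1\}=1-\eta .
\]

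\emph{b) Bounding $\cN\tE$.} Let $\mE_i=\mZ_i-\mZ_{\star,i}$. The matrix $\mZ_i$ is annihilated by $\mI-\mP_i$ on the left and by $\mI-\mZ_i^\dagger\mZ_i$ on the right. Hence
\begin{align*}
\cM_i\big((\cI-\cP_i)(\cI-\Pi_i)\tE\big)
&=-(\mI-\mP_i)\,\mZ_{\star,i}\mZ_{\star,i}^\dagger\mZ_{\star,i}\,(\mI-\mZ_i^\dagger\mZ_i)\\
&=-(\mI-\mP_i)\,\mE_i\mZ_{\star,i}^\dagger\mE_i\,(\mI-\mZ_i^\dagger\mZ_i).
\end{align*}
This has Frobenius norm at most $e^2/\sigma_{\min}$. So $\|\cN\tE\|_F\le3\gamma e$.

\emph{c) Bounding the sampling term.} For each $i\in\{0,1,2,3\}$ we have $\Pi_i=\Pi_i\cP_1$ or $\Pi_i=\Pi_i\cP_2$. Thus \eqref{eq:conc} gives $\|\Pi_i\cW\tE\|_F\le0.1e$.

\emph{d) Bounding $\bm\Delta$.} By c), $\|\Pi_i\tG\|_F\le1.1e$ for $0\le i\le3$. For $i\ge1$ we have $\mA_i=\cM_i(\Pi_i\tG)\mZ_i^\dagger$, so $\|\mA_i\|\le2.2\gamma<1$. Each term of $\bm\Delta$ is $\pm\eta^d$, with $d\ge2$, times one of the tensors $\Pi_i\tG$ multiplied in $d-1$ modes by matrices $\mA_j$. Therefore
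\[
\|\bm\Delta\|_F\le11\eta^2(2.2\gamma)(1.1e)\le11\gamma\eta e .
\]

Inserting these bounds in \eqref{eq:split} yields $\|\tZ'-\tZ_\star\|_F\le\big(1-\eta+0.4\eta+14\gamma\eta\big)e\le(1-0.5\eta)e$.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\section{Proof of Corollary~\ref{cor}}\label{app:reuse}
Independence entered the proof of Theorem~\ref{thm} only through Lemma~\ref{lem:conc}. We replace that lemma by the uniform version below, applied once to each batch. The induction \eqref{eq:ind} then runs for all $k\ge0$, and the failure probability is at most $2(sn)^{-9}+(K+1)(sn)^{-6}\le(sn)^{-2}$.

\begin{lemma}[Uniform concentration]
With probability at least $1-(sn)^{-6}$ over a batch $\Lambda$, the bound \eqref{eq:conc} holds for all $\tZ\in\BB$ simultaneously.
\end{lemma}
\begin{proof}
\emph{a) The good event.} Put $\lambda=\gamma^2/q^2$, and let $\Lambda_l$ be the multiset of all $a$ with $(l,a)\in\Lambda$. We require
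\begin{align}
\|\cP_i^\star\cW\cP_j^\star\|&\le\gamma&&\text{for } i,j\in\{1,2\},\label{eq:ev1}\\
\#\{a\in\Lambda_l:a\in J\}&\le2\hat p\max\{|J|,\lambda\}&&\text{for all } l\in[s]\text{ and all intervals }J\subseteq[n].\label{eq:ev2}
\end{align}
For \eqref{eq:ev1}, let $\mM_\omega$ be the rank-one operator $\tT\mapsto\langle\cP_j^\star\tH_\omega,\tT\rangle\cP_i^\star\tH_\omega$. Then $\|\mM_\omega\|\le q^2$ and $\sum_\omega\mM_\omega\mM_\omega^H\preceq q^2\cP_i^\star\cG\cG^*\cP_i^\star\preceq q^2\cI$, and likewise in the other order. So Lemma~\ref{lem:bern} applies with $(\theta,b,t)=(q^2,1,\gamma)$. For \eqref{eq:ev2}, apply it to the scalar indicator of $\{l\}\times J$, with $(\theta,b,t)=(1/\lambda,\max\{|J|,\lambda\},1)$. There are at most $4+sn^2\le(sn)^3$ conditions, so all of them hold with the stated probability. The rest of the proof is deterministic.

\emph{b) A convolution inequality.} Let $\vx,\vy$ be nonnegative vectors, one indexed by $[n_1]$ and the other by $[n_2]$, both extended by zero. We claim that for every $l$,
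\begin{equation}\label{eq:paley}
\hat p^{-1}\sum_{a\in\Lambda_l}\frac{(\vx*\vy)(a)^2}{w_a}\le\big(4\lambda\|\vx\|_\infty^2+16\|\vx\|_2^2\big)\|\vy\|_2^2 .
\end{equation}
Let $n_0=\min\{n_1,n_2\}$. Incoherence forces $r\le n_0\nu$, so $\lambda\le1/\nu\le n_0$. Hence the indices with $w_a<\lambda$ lie in two intervals, each with fewer than $\lambda$ elements. By \eqref{eq:ev2}, they account for at most $4\hat p\lambda$ summands. Each summand is at most $\|\vx\|_\infty^2\|\vy\|_2^2$ by Cauchy--Schwarz. This gives the first term in \eqref{eq:paley}.

Next consider the indices with $w_a\ge\lambda$ and $a\le(n-1)/2$. Put $h_c=\min\{c+1,n_0\}$ and $J_c=\{c,\dots,c+h_c-1\}\cap[n]$. If $i_1+i_2=a$ with $i_1\in[n_1]$ and $i_2\in[n_2]$, then $a\in J_c$ for $c=\max\{i_1,i_2\}$. Therefore
\[
(\vx*\vy)(a)^2\le\Big(\sum_{c:\,a\in J_c}(x_cy_{a-c}+y_cx_{a-c})\Big)^2\le2\sum_{c:\,a\in J_c}\big(x_c^2\|\vy\|_2^2+y_c^2\|\vx\|_2^2\big).
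\]
Every index $a\in J_c$ under consideration has $w_a=h_a\ge\max\{h_c,\lambda\}$. By \eqref{eq:ev2}, the weights $1/(\hat pw_a)$ of these indices sum to at most $2$ over $\Lambda_l$. Exchanging the sums over $a$ and $c$ bounds their contribution by $8\|\vx\|_2^2\|\vy\|_2^2$.

Reversing both vectors replaces $a$ by $n-1-a$, and preserves $w_a$ and the condition \eqref{eq:ev2}. So the remaining indices contribute at most the same amount, and \eqref{eq:paley} follows.

\emph{c) Moving the subspaces.} Let $\cA\tT=(\hat p^{-1/2}\langle\tH_\omega,\tT\rangle)_{\omega\in\Lambda}$, so that $\cW=\cA^*\cA-\cG\cG^*$. Take $\tZ\in\BB$ and $i\in\{1,2\}$, and let $\vx$ list the row norms of $\mP_i-\mP_i^\star$. Then $\|\vx\|_\infty\le2q$. Since the two projections have equal rank,
\[
\|\vx\|_2^2=2\|(\mI-\mP_i)\mP_i^\star\|_F^2=2\|(\mI-\mP_i)\cM_i(\tE)\mZ_{\star,i}^\dagger\|_F^2\le2\gamma^2 .
\]
In particular, $\|\cP_i-\cP_i^\star\|\le\sqrt2\gamma$. Given $\tT$ and $l$, let $\vy$ list the column norms of $\tT(:,:,l)$ if $i=1$, and its row norms if $i=2$. Applying Cauchy--Schwarz to each entry gives
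\[
|\langle\tH_{(l,a)},(\cP_i-\cP_i^\star)\tT\rangle|\le(\vx*\vy)(a)/\sqrt{w_a}.
\]
Summing \eqref{eq:paley} over $l$, we obtain $\|\cA(\cP_i-\cP_i^\star)\|^2\le16\gamma^2+32\gamma^2\le(7\gamma)^2$.

By \eqref{eq:ev1}, $\|\cA\cP_i^\star\|^2\le1+\gamma$. So $\|\cA\cP_i^\star\|$ and $\|\cA\cP_i\|$ are both at most $1.1$. Starting from $\cP_i^\star\cW\cP_j^\star$, replace the starred projections by unstarred ones, one at a time. Each replacement changes the product by at most $1.1\cdot7\gamma+\sqrt2\gamma\le9.5\gamma$ in norm. Thus $\|\cP_i\cW\cP_1\|$ and $\|\cP_i\cW\cP_2^\star\|$ are at most $20\gamma$. Lemma~\ref{lem:incoh}.c now gives $\|\cP_i\cW\tE\|_F\le40\gamma\|\tE\|_F=0.1\|\tE\|_F$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LZWC} J.~Li, X.~Zhang, S.~Wu, and W.~Cui, ``Fast and provable Hankel tensor completion for multi-measurement spectral compressed sensing,'' arXiv:2507.04847, 2025.
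\bibitem{Tong21} T.~Tong, C.~Ma, and Y.~Chi, ``Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{Tong22} T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, and Y.~Chi, ``Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{CWW19} J.-F.~Cai, T.~Wang, and K.~Wei, ``Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~46, 2019; arXiv:1606.01567.
\bibitem{ZFZ} G.~Zhang, S.~Fattahi, and R.~Y.~Zhang, ``Preconditioned gradient descent for over-parameterized nonconvex matrix factorization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2021; arXiv:2504.09708.
\bibitem{LH} Z.~Li and M.~Huang, ``Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity,'' arXiv:2604.00060, 2026.
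\bibitem{KL} O.~Koch and C.~Lubich, ``Dynamical tensor approximation,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.
\bibitem{WCCL} K.~Wei, J.-F.~Cai, T.~F.~Chan, and S.~Leung, ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~37, 2016.
\bibitem{LZ} Y.~Luo and A.~R.~Zhang, ``Low-rank tensor estimation via Riemannian Gauss--Newton: Statistical optimality and second-order convergence,'' arXiv:2104.12031, 2021.
\bibitem{CWW18} J.-F.~Cai, T.~Wang, and K.~Wei, ``Spectral compressed sensing via projected gradient descent,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{HL} G.~H.~Hardy and J.~E.~Littlewood, ``Notes on the theory of series (XX): Generalizations of a theorem of Paley,'' \emph{Quart. J. Math. Oxford Ser.}, vol.~8, pp.~161--171, 1937.
\bibitem{FW} J.~J.~F.~Fournier and B.~G.~Wagner, ``Paley's theorem for Hankel matrices via the Schur test,'' arXiv:1505.01760, 2015.
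\bibitem{Tropp} J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
\end{thebibliography}
\end{document}
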